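# Reversed Modes and Quadratic Bounds for Lyapunov Exponents of Linear Switched Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a switched system given by a compact set of traceless $n\times n$ matrices. We prove that letting its modes also run backward multiplies the maximal Lyapunov exponent by at most $O(n)$, and that the best quadratic Lyapunov function overestimates the exponent by a factor of at most $1+n/2$. Both bounds have the right order in $n$, and for $n=2$ the best constant in both problems is $\pi/2$. For volume-preserving switching constrained by a finite graph, with one quadratic form per vertex, the factor $1+n/2$ is optimal in every dimension.

**Keywords.** Switched systems, Lyapunov exponents, Quadratic Lyapunov functions, Convex bodies, Joint spectral radius

**Contents.** 1. Introduction. 2. Reduction to adapted norms. 3. The planar case. 4. Estimates in arbitrary dimension. 5. Extremal examples. 6. Discussion of consequences. A. Converse Lyapunov Theorem.

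## 1 Introduction

Consider a non-empty compact set $S\subset\mathfrak{gl}_n(\mathbb R)$, $n\ge2$, and the switched system

$$\dot y=A(t)y,\qquad A(t)\in S,\tag{1.1}$$

where $A(\cdot)$ is measurable. The elements of $S$ are called *modes*. If $X(t)$ denotes the fundamental matrix, the principal Lyapunov exponent of the system is

$$\ell(S)=\sup_{A(\cdot)}\ \limsup_{t\to\infty}\frac1t\ln\|X(t)\|.$$

We write $\ell(A,B)$ for $\ell(\{A,B\})$. We are mainly interested in $S\subset\mathfrak{sl}_n(\mathbb R)$, in which case $\ell(S)\geq0$.

Agrachev and Motta [1] study $\ell(A,B)$ for $A,B\in\mathfrak{sl}_2(\mathbb R)$ as a function of $a=\operatorname{tr}A^2$, $b=\operatorname{tr}B^2$ and $c=\operatorname{tr}AB$. Replacing $B$ by $-B$ only changes the sign of $c$, but it can change the nature of the optimal control. For $c\ge0$ a constant relaxed control is optimal, while for $c<0$ the growth may come entirely from periodic switching. This suggests the following question.

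*By what factor can the exponent grow if some of the modes are allowed to run backward?*

So we want to compare $\ell(S)$ with $\ell(S\cup-S)$. If all modes are reversed at once, the inequality $\|X^{-1}\|\le\|X\|^{n-1}$ on $\mathrm{SL}_n(\mathbb R)$ gives $\ell(-S)\le(n-1)\ell(S)$. This says nothing about trajectories that alternate forward and backward pieces.

The question is closely related to the accuracy of quadratic Lyapunov functions. For a positive definite matrix $P$, let $\mu_P(A)$ be the least $\lambda$ such that $A^TP+PA\preceq2\lambda P$, and put

$$q(S)=\inf_{P\succ0}\ \max_{A\in S}\mu_P(A).\tag{1.2}$$

This is the usual upper bound for $\ell(S)$ given by linear matrix inequalities. It is not exact even in the plane [7], and polynomials of any fixed degree do not suffice either [10]. For planar pairs there are exact stability criteria, which involve transcendental functions [3].

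In discrete time, John's ellipsoid bounds the error of the quadratic estimate by the additive constant $\frac12\ln n$ [2, 5, 13]. Applied to the time-$h$ maps of (1.1), this gives an error $\frac1{2h}\ln n$, hence no information as $h\to0$. The inequality of Breuillard and Fujiwara [6], recalled in Section 6, also degenerates in this limit. We have not found in the literature a bound for the ratio $q(S)/\ell(S)$ depending only on $n$.

Our results are the following.

**Theorem 1.3 (Main Theorem).** *Let $S\subset\mathfrak{sl}_n(\mathbb R)$ be compact and non-empty.*

1. *If $n=2$, then*
$$\ell(S)\le\ell(S\cup-S)\le q(S)\le\frac\pi2\,\ell(S).$$
*The supremum of $\ell(A,-B)/\ell(A,B)$ over pairs in $\mathfrak{sl}_2(\mathbb R)$ with $\ell(A,B)>0$ equals $\pi/2$.*

2. *For every $n\ge2$,*
$$q(S)\le\Big(1+\frac n2\Big)\ell(S).$$
*No constant smaller than $1+\frac{\pi-2}4\,n$ is possible, even for pairs.*

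3. *For every $n\ge2$,*
$$\ell(S\cup-S)\le r_n\,\ell(S),\qquad r_n=\frac1{1-2^{-1/(n-1)}}<1+\frac{n-1}{\ln2}.$$
*No constant smaller than $n-1$ is possible. Moreover, if $n$ is even and $\varepsilon>0$, there are Hamiltonian matrices $A,B$ with $\ell(A,-B)\ge1$, while both $\ell(A,B)$ and $\ell(-A,-B)$ are at most $\frac4{\pi n}+\varepsilon$.*

The constants depend neither on the number of modes nor on their size. In particular, a semidefinite program determines the exponent of any finite traceless system up to the factor $1+n/2$. For $n\ge3$ we do not find the best constants in points 2 and 3, but the upper and lower bounds differ by a factor smaller than $1.76$.

We do find the best constant in every dimension for constrained switching, in the setting of [13]. Let $G$ be a finite strongly connected directed graph with at least one edge, loops and multiple edges being allowed. Suppose that each edge $e$ carries a real $n\times n$ matrix $g_e$. Define

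$$\ell(G)=\lim_{T\to\infty}\frac1T\ln\max\|g_{e_T}\cdots g_{e_1}\|,$$

where the maximum is over paths of length $T$. Let $q(G)$ be the infimum of those $\lambda$ for which there are matrices $P_v\succ0$, indexed by the vertices, with $g_e^TP_wg_e\preceq e^{2\lambda}P_v$ for every edge $e:v\to w$.

**Theorem 1.4.** *If $|\det g_e|=1$ for every edge, then*
$$\ell(G)\le q(G)\le\Big(1+\frac n2\Big)\ell(G).$$
*For every $n\ge2$ the constant is the best possible over all such graphs, even if $g_e=e^{A_e}$ with $A_e\in\mathfrak{sl}_n(\mathbb R)$.*

The paper is organized as follows. In Section 2 we reduce the problem to the study of norms that grow slowly along the system; the classical theorem behind this reduction is stated in the Appendix. Section 3 treats the planar case. In Section 4 we prove the upper bounds in arbitrary dimension, and in Section 5 the lower bounds. In Section 6 we deduce a converse quadratic Lyapunov theorem for matrices of arbitrary trace, and we improve the inequality of Breuillard and Fujiwara.

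## 2 Reduction to adapted norms

We denote by $|x|$ and $x\cdot y$ the Euclidean norm and scalar product.

**Definition 2.1.** A norm $N$ on $\mathbb R^n$ is *$\lambda$-adapted* to $S$ if $N(e^{tA}x)\le e^{\lambda t}N(x)$ for all $A\in S$, $t\ge0$ and $x\in\mathbb R^n$.

By Theorem A.1, $\ell(S)$ is the infimum of the numbers $\lambda$ for which such a norm exists. In terms of the unit ball $K$, the condition reads $e^{tA}K\subset e^{\lambda t}K$. In terms of one-sided directional derivatives, it reads

$$N'(x;Ax)\le\lambda N(x)\qquad\text{for all }A\in S,\ x\in\mathbb R^n.\tag{2.2}$$

This condition is convex in $A$. Hence $\lambda$ bounds the real parts of the eigenvalues of every convex combination of modes.

**Lemma 2.3.** *Suppose that $C^{-1}|\xi|\le F(\xi)\le C|\xi|$, and that $F(e^{tA^T}\xi)\le e^{\lambda t}F(\xi)$ for all $A\in S$, $t\ge0$, $\xi\in\mathbb R^n$. Then $\ell(S)\le\lambda$.*

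*Proof.* After transposition, the hypothesis shows that every product $\Pi=e^{t_kA_k}\cdots e^{t_1A_1}$ with $A_j\in S$ and $t_j\ge0$ satisfies $\|\Pi\|\le C^2e^{\lambda\sum t_j}$. So $N(x)=\sup_\Pi e^{-\lambda\sum t_j}|\Pi x|$ is a $\lambda$-adapted norm. ∎

**Lemma 2.4.** *If $n=2$ and $\lambda>\ell(S)$, there is a $\lambda$-adapted norm that is smooth outside the origin.*

*Proof.* Take $\ell(S)<\lambda'<\lambda$ and a $\lambda'$-adapted norm $N$. If $R$ is a rotation and $y=Rx$, then

$$N'(Rx;RAx)\le N'(y;Ay)+N\big((RAR^{-1}-A)y\big).$$

For $R$ close to the identity, the right-hand side is at most $\lambda N(y)$ for every $A\in S$. Thus $x\mapsto N(Rx)$ is $\lambda$-adapted. It remains to average these norms against a smooth density of small support in the angle of rotation. ∎

## 3 The planar case

### 3.1 Two hyperboloids

Identify $\mathbb R^2$ with $\mathbb C$. Every $A\in\mathfrak{sl}_2(\mathbb R)$ can be written as

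$$Ax=i\omega x+v\bar x,\qquad\omega\in\mathbb R,\ v\in\mathbb C,$$

and we write $A=(\omega,v)$. The invariant Lorentzian form is

$$\langle A,A'\rangle=\tfrac12\operatorname{tr}(AA')=\operatorname{Re}(v\bar v')-\omega\omega',$$

and the eigenvalues of $A$ are $\pm\sqrt{\langle A,A\rangle}$.

With $J_0=(1,0)$ we have $\mu_I(A)=|v|$ and $|v|^2=\langle A,A\rangle+\langle A,J_0\rangle^2$. If $P=g^Tg$ with $g\in\mathrm{SL}_2(\mathbb R)$, then $\mu_P(A)=\mu_I(gAg^{-1})$. Therefore

$$\mu_P(A)^2=\langle A,A\rangle+\langle A,J\rangle^2,\qquad J=g^{-1}J_0g.\tag{3.1}$$

Here $J$ runs over the sheet $\{(\sqrt{1+|w|^2},w):w\in\mathbb C\}$ of the two-sheeted hyperboloid. In particular $\mu_P(-A)=\mu_P(A)$, so that

$$\ell(S)\le\ell(S\cup-S)\le q(S\cup-S)=q(S).$$

So a quadratic norm corresponds to a point of the two-sheeted hyperboloid. A general norm gives a closed curve on the one-sheeted hyperboloid, which is the surface where the adjoint trajectories of [1] lie. The next lemma describes this curve in the coordinates $(-z,\sqrt{1+z^2}\,e^{i\chi})$.

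**Lemma 3.2.** *Suppose that $S\subset\mathfrak{sl}_2(\mathbb R)$ has a smooth $\lambda$-adapted norm. Then there is a continuous $2\pi$-periodic function $z(\chi)$ such that $\int_0^{2\pi}z\,d\chi=0$ and*

$$\sqrt{1+z(\chi)^2}\,\operatorname{Re}(ve^{-i\chi})+\omega z(\chi)\le\lambda\tag{3.3}$$

*for all $\chi$ and all $(\omega,v)\in S$.*

*Proof.* Write the norm as $N(re^{i\theta})=re^{f(\theta)}$, where $f$ is smooth and $\pi$-periodic. Put

$$z=f'(\theta),\qquad\chi=2\theta+\arctan z.$$

The outer normal to the unit ball has argument $\theta+\arctan z$, which is non-decreasing by convexity. Hence $d\chi/d\theta\ge1$, and $z$ is a $2\pi$-periodic function of $\chi$. Moreover,

$$\int_0^{2\pi}z\,d\chi=\int_0^\pi\Big(2f'+\frac{f'f''}{1+f'^2}\Big)d\theta=0.$$

Along $\dot x=i\omega x+v\bar x$ we have $\dot r/r=\operatorname{Re}(ve^{-2i\theta})$ and $\dot\theta=\omega+\operatorname{Im}(ve^{-2i\theta})$. Thus

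$$\frac d{dt}\ln N(x)=\operatorname{Re}\big((1-iz)ve^{-2i\theta}\big)+\omega z,$$

which is the left-hand side of (3.3). ∎

### 3.2 The constant $\pi/2$

**Theorem 3.4.** *For every non-empty compact $S\subset\mathfrak{sl}_2(\mathbb R)$ we have $q(S)\le\frac\pi2\ell(S)$.*

*Proof.* Fix $\lambda>\ell(S)\ge0$ and a smooth $\lambda$-adapted norm. It suffices to prove $q(S)\le\frac\pi2\lambda$.

For small $\delta>0$, the norm remains $\lambda$-adapted if we add the modes $(0,\delta)$ and $(0,i\delta)$ to $S$. Adding them does not decrease $q(S)$, so we assume that they belong to $S$. Then, by (3.1), the maximum in (1.2) tends to infinity with $|w|$, and the infimum is attained and positive. After a change of basis and of time scale, we may assume that it is attained at $w=0$ and that $q(S)=1$. We have to prove $\lambda\ge2/\pi$.

By (3.1), uniformly on $S$,

$$\mu_P(A)^2=|v|^2-2\omega\operatorname{Re}(v\bar w)+O(|w|^2).$$

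It follows that $0$ lies in the convex hull of the compact set $\{\omega v:(\omega,v)\in S,\ |v|=1\}$. Indeed, otherwise a small displacement of $w$ in a separating direction would decrease the maximum. By Carathéodory's theorem, there are at most three modes $A_j=(\omega_j,v_j)$ and numbers $p_j>0$ such that

$$|v_j|=1,\qquad\sum_jp_j\omega_jv_j=0.$$

There are three cases.

*Some $\omega_j$ vanishes.* Then $A_j$ has eigenvalue $1$, so $\lambda\ge1$.

*The $\omega_j$ are non-zero and both signs occur.* One of them, say $\omega_1$, has sign opposite to all the others. Then $v_1$ is a positive combination of the other $v_j$, so $\operatorname{Re}(v_1\bar v_j)>0$ for some $j\neq1$. A convex combination $sA_1+(1-s)A_j$ has $\omega=0$. Its positive eigenvalue is

$$|sv_1+(1-s)v_j|\ge\sqrt{s^2+(1-s)^2}\ge\frac1{\sqrt2}.$$

Hence $\lambda\ge1/\sqrt2>2/\pi$.

*The $\omega_j$ are non-zero and have the same sign.* Then $0$ is a convex combination of the points $v_j=e^{i\varphi_j}$, so the gaps between consecutive points on the circle have length at most $\pi$. Cut the circle at these points and at the midpoints of the gaps. Each resulting arc $\Gamma$ has some $\varphi_j$ as an endpoint and has length $\alpha\in(0,\pi/2]$.

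On $\Gamma$ we have $\cos(\chi-\varphi_j)\ge0$, so (3.3) gives $\omega_jz\le\lambda-\cos(\chi-\varphi_j)$. Integrating,

$$\omega_j\int_\Gamma z\,d\chi\le\lambda\alpha-\sin\alpha\le\Big(\lambda-\frac2\pi\Big)\alpha.$$

If $\lambda<2/\pi$, the integrals of $z$ over all the arcs are non-zero and have the same sign. This contradicts $\int_0^{2\pi}z\,d\chi=0$. ∎

### 3.3 Two modes

For pairs, $q$ is an algebraic function of $a,b,c$. It is given by the formulas of [1] for constant controls, with $|c|$ in place of $c$. We assume $c^2\ne ab$, which means that $A,B$ generate $\mathfrak{sl}_2(\mathbb R)$.

**Proposition 3.5.** *Let $A,B\in\mathfrak{sl}_2(\mathbb R)$, with $a\ge b$ and $c^2\neq ab$. Then*

$$q(A,B)=\begin{cases}\sqrt{a/2}&\text{if }|c|\le a,\\[4pt]\dfrac12\sqrt{\dfrac{c^2-ab}{|c|-\frac{a+b}2}}&\text{if }|c|>a.\end{cases}$$

*If $c\ge0$, then $\ell(A,B)=q(A,B)$. If $c<0$, then $\ell(A,-B)=q(A,B)$ and*

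$$\frac2\pi\,q(A,B)\le\ell(A,B)\le q(A,B).$$

*Proof.* By (3.1) and Theorem 3.4, it is enough to treat $c\ge0$. Put $(\alpha,\beta,\gamma)=\frac12(a,b,c)$.

By Witt's theorem, two pairs with the same non-degenerate Gram matrix differ by an isometry of the Lorentzian form. Such an isometry has the form $M\mapsto\pm gMg^{-1}$ with $g\in\mathrm{GL}_2(\mathbb R)$. It preserves $q$ and the eigenvalues of convex combinations. So it suffices to exhibit one pair with the given Gram matrix for which $\mu_I$ equals the claimed value on both modes, and this value is an eigenvalue of a convex combination.

If $\gamma\le\alpha$, then $\alpha>0$ by non-degeneracy. Take $A=(0,\sqrt\alpha)$ and $B=(\sqrt{\alpha-\beta},v)$, where $|v|=\sqrt\alpha$ and $\operatorname{Re}v=\gamma/\sqrt\alpha$.

If $\gamma>\alpha$, put $d=2\gamma-\alpha-\beta>0$ and

$$t=\frac{\gamma^2-\alpha\beta}d=\alpha+\frac{(\gamma-\alpha)^2}d.$$

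We have $t\ge0$. This is clear if $\alpha\ge0$, and it follows from the reversed Cauchy–Schwarz inequality if $\alpha<0$. Take

$$A=\Big(\frac{\gamma-\alpha}{\sqrt d},\sqrt t\Big),\qquad B=\Big(-\frac{\gamma-\beta}{\sqrt d},\sqrt t\Big).$$

The Gram matrix is the required one, and $(0,\sqrt t)$ is a convex combination of $A$ and $B$. ∎

**Remark 3.6.** For $c\ge0$ we recover the values of $\ell(A,B)$ found in [1]. For $c<0$, points 2 and 3 of the Main Theorem in the first arXiv version of [1] do not hold for all parameters, and we use neither of them. For instance, take

$$A=\begin{pmatrix}0&1\\0&0\end{pmatrix},\qquad B=\begin{pmatrix}0&0\\-1&0\end{pmatrix},$$

so that $a=b=0$ and $c=-1$. Point 2 there gives $\ell(A,B)=0$, but $\operatorname{tr}(e^{3A}e^{3B})=-7$, so the exponent is positive. Similarly, the expression in point 3 there tends to $0$ when $c=-1$ and $a=b\to0^-$, whereas our lower bound tends to $1/\pi$.

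## 4 Estimates in arbitrary dimension

Both estimates start from the same observation. If $A$ is traceless and $e^{tA}K\subset e^{\lambda t}K$, then $e^{tA}K$ fills all but a fraction $1-e^{-n\lambda t}$ of the volume of $e^{\lambda t}K$. Hence quantities defined by integration over $K$ vary slowly, however large $A$ is.

### 4.1 The ellipsoid of inertia

For a centrally symmetric convex body $K$, define

$$M(K)=\int_Kxx^T\,dx,\qquad P_K=M(K)^{-1}.$$

Up to normalization, $P_K$ is the Binet–Legendre form. Matveev and Troyanov [11, Theorem 1.2] use its stability under bi-Lipschitz changes of the norm in Finsler geometry. The next lemma is a one-sided version of that property.

**Lemma 4.1.** *If $g$ is invertible and $gK\subset\rho K'$, then*

$$g^TP_{K'}\,g\preceq\frac{\rho^{n+2}}{|\det g|}\,P_K.$$

*Proof.* By change of variables and monotonicity of the integral,

$$|\det g|\;gM(K)g^T=M(gK)\preceq M(\rho K')=\rho^{n+2}M(K').$$

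This inequality and the one in the statement are both equivalent to $\|P_{K'}^{1/2}gP_K^{-1/2}\|^2\le\rho^{n+2}/|\det g|$. ∎

**Theorem 4.2.** *Let $S\subset\mathfrak{gl}_n(\mathbb R)$ be compact and non-empty, and let $\tau=\min_{A\in S}\operatorname{tr}A$. Then*

$$q(S)\le\ell(S)+\tfrac12\big(n\ell(S)-\tau\big).$$

*Proof.* Let $K$ be the unit ball of a $\lambda$-adapted norm. Apply Lemma 4.1 with $K'=K$, $g=e^{tA}$ and $\rho=e^{\lambda t}$, and differentiate at $t=0$. We obtain

$$A^TP_K+P_KA\preceq\big((n+2)\lambda-\operatorname{tr}A\big)P_K\qquad\text{for all }A\in S.$$

Now let $\lambda$ decrease to $\ell(S)$. ∎

For $\tau=0$ this is the upper bound in point 2 of the Main Theorem.

The same lemma gives the upper bound in Theorem 1.4, whose first inequality is immediate. For $\lambda>\ell(G)$, following [13], define

$$N_v(x)=\sup e^{-\lambda T}|g_{e_T}\cdots g_{e_1}x|,$$

where the supremum is over the paths of any length $T\ge0$ starting at $v$. The unit balls $K_v$ of these norms satisfy $g_eK_v\subset e^\lambda K_w$ for every edge $e:v\to w$. Lemma 4.1, with $P_v=P_{K_v}$, gives $q(G)\le\frac{n+2}2\lambda$.

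### 4.2 Reversed modes

Applying $\ell(S\cup-S)\le(n-1)q(S)$ would only give a constant of order $n^2$. To obtain order $n$, we replace the second moment of a linear function on $K$ by a quantile. This quantile is the function that defines the floating body of $K$ [14].

**Theorem 4.3.** *For every non-empty compact $S\subset\mathfrak{sl}_n(\mathbb R)$ we have $\ell(S\cup-S)\le r_n\ell(S)$.*

*Proof.* Fix $\lambda>\ell(S)$, and let $K$ be the unit ball of a $\lambda$-adapted norm, scaled to have volume $1$. Put $\gamma=2^{-1/(n-1)}$, so that $r_n=1/(1-\gamma)$. For $\xi\ne0$ and $s\ge0$ define

$$V(\xi,s)=\operatorname{vol}\{x\in K:|\xi\cdot x|\ge s\}.$$

This is twice the volume of a cap of $K$. By the Brunn–Minkowski inequality, $V(\xi,\cdot)^{1/n}$ is concave on $[0,\max_K\xi\cdot x]$, where it decreases continuously and strictly from $1$ to $0$.

Let $F(\xi)$ be the unique $s$ with $V(\xi,s)=\gamma^n$. Then $F(\xi)$ is comparable to $|\xi|$. Indeed $F(\xi)\le\max_K\xi\cdot x$, and the part of $K$ where $|\xi\cdot x|<s$ has volume at most $Cs/|\xi|$. Concavity gives

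$$\begin{aligned}V(\xi,rF(\xi))&\ge\big(1-r(1-\gamma)\big)^n&&\text{for }0\le r\le1,\\V(\xi,rF(\xi))&\le\big(1-r(1-\gamma)\big)^n&&\text{for }1\le r\le r_n.\end{aligned}\tag{4.4}$$

Now let $A\in S$, $t\geq0$, $g=e^{tA}$ and $\rho=e^{\lambda t}\ge1$. Since $\det g=1$, the number $V(g^T\xi,s)$ is the volume of $\{y\in gK:|\xi\cdot y|\ge s\}$. Since $gK\subset\rho K$ and $\operatorname{vol}(\rho K\setminus gK)=\rho^n-1$, we get

$$\rho^nV(\xi,s/\rho)-(\rho^n-1)\le V(g^T\xi,s)\le\rho^nV(\xi,s/\rho).\tag{4.5}$$

Define

$$R_+=\frac{\rho-\gamma}{1-\gamma},\qquad R_-=\frac{\rho-(\rho^n-1+\gamma^n)^{1/n}}{1-\gamma}.$$

One checks that $0<R_-\le\rho\le R_+<r_n\rho$. So we can apply (4.4) with $r=R_\pm/\rho$, and (4.5) gives

$$V\big(g^T\xi,R_+F(\xi)\big)\le\gamma^n\le V\big(g^T\xi,R_-F(\xi)\big).$$

This means that $R_-F(\xi)\le F(g^T\xi)\le R_+F(\xi)$.

At $\rho=1$ we have $R_\pm=1$. Since $\gamma^{1-n}=2$, the derivatives at $\rho=1$ are

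$$\frac{dR_+}{d\rho}=\frac1{1-\gamma}=r_n,\qquad\frac{dR_-}{d\rho}=\frac{1-\gamma^{1-n}}{1-\gamma}=-r_n.$$

Therefore

$$\big|\ln F(e^{tA^T}\xi)-\ln F(\xi)\big|\le r_n\lambda t+O(t^2),$$

uniformly in $\xi$. Subdividing the time interval removes the error term. Replacing $\xi$ by $e^{-tA^T}\xi$ gives the same bound for $-A$. By Lemma 2.3, $\ell(S\cup-S)\le r_n\lambda$. ∎

The estimate $r_n<1+(n-1)/\ln2$ follows from $e^x>1+x$ with $x=\ln2/(n-1)$.

## 5 Extremal examples

### 5.1 Fast rotations

For $n=2$, the next example is the classical parametric resonance of a fast oscillator driven by a square wave. In higher dimension we spread the forcing over several incommensurable frequencies.

**Proposition 5.1.** *Let $n=2m$ and $\varepsilon>0$. There are Hamiltonian matrices $A,B$ such that*

$$\ell(A,-B)\ge1,\qquad\max\{\ell(A,B),\ell(-A,-B)\}\le\frac4{\pi n}+\varepsilon.$$

*Proof.* Identify $\mathbb R^n$ with $\mathbb C^m$, and choose rationally independent real numbers $\omega_1,\dots,\omega_m$. Put

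$$e=\frac{(1,\dots,1)}{\sqrt m},\qquad\zeta(x)=\frac{x_1+\dots+x_m}{\sqrt m},\qquad Dx=\overline{\zeta(x)}\,e,\qquad(\Omega x)_j=i\omega_jx_j.$$

The real operator $\Omega$ is skew-symmetric and commutes with $i$, while $D$ is symmetric and anticommutes with $i$. So both are Hamiltonian, and in particular traceless.

For $R>0$ let $A=R\Omega+D$ and $B=R\Omega-D$. Since $D=\frac12(A-B)$ and $De=e$, we have $\ell(A,-B)\ge1$.

Next, $x\cdot Dx=\operatorname{Re}\zeta(x)^2$. Let $|x|=1$. The mean of $|\zeta|^2$ over the torus orbit $\{(e^{i\theta_j}x_j)_j\}$ is $1/m$. Averaging first over a common phase, we see that the mean of $|\operatorname{Re}\zeta^2|$ is $\frac2{\pi m}=\frac4{\pi n}$. By Weyl's equidistribution theorem and equicontinuity in $x$, there is $T$ such that

$$\frac1T\int_0^T\big|\operatorname{Re}\zeta(e^{\pm s\Omega}x)^2\big|\,ds\le\frac4{\pi n}+\frac\varepsilon2\qquad\text{whenever }|x|=1.$$

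Consider any trajectory of the system $\{A,B\}$ with $|x(0)|=1$. For $0\le t\le T/R$ we have $x(t)=e^{tR\Omega}x(0)+O(1/R)$, uniformly in the control. Hence, for $R$ large,

$$\ln|x(T/R)|\le\int_0^{T/R}\frac{|\operatorname{Re}\zeta(x(t))^2|}{|x(t)|^2}\,dt\le\frac TR\Big(\frac4{\pi n}+\varepsilon\Big).$$

Iterating, we obtain the bound for $\ell(A,B)$. The pair $\{-A,-B\}$ is obtained by changing the sign of $\Omega$, so it satisfies the same bound. ∎

For $n=2$, this completes the proof of point 1 of the Main Theorem. Notice that $\ell(A,B)>0$ by Theorem 3.4.

The single mode $\operatorname{diag}(1,\dots,1,1-n)$ has $\ell(S)=1$ and $\ell(-S)=n-1$, so point 3 is proved as well. The following corollary completes point 2.

**Corollary 5.2.** *If $q(A,B)\le C\ell(A,B)$ for all $A,B\in\mathfrak{sl}_n(\mathbb R)$, then $C\ge1+\frac{\pi-2}4n$.*

*Proof.* Fix $\lambda>2/\pi$. By Proposition 5.1 there is a planar pair with $\ell(A,B)\le\lambda$ and $q(A,B)=q(A,-B)\ge1$. Define the traceless matrix

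$$\tilde A=\operatorname{diag}\Big(A-\frac{(n-2)\lambda}nI_2,\ \frac{2\lambda}nI_{n-2}\Big),$$

and define $\tilde B$ in the same way. Then $\ell(\tilde A,\tilde B)\le2\lambda/n$. Restricting quadratic forms to the invariant plane, we get $q(\tilde A,\tilde B)\ge1-(n-2)\lambda/n$. Hence $C\ge\frac n{2\lambda}-\frac{n-2}2$, and we let $\lambda\to2/\pi$. ∎

### 5.2 Constrained switching

We now prove that the constant in Theorem 1.4 is optimal. For a unit vector $u$, put

$$H_u=\frac{n\,uu^T-I}{n-1}.$$

This matrix is symmetric and traceless, $\|H_u\|=1$, and $H_uu=u$.

We shall build a graph whose edges carry matrices $e^{\varepsilon H_u}$. Its closed paths will be forced to use many directions $u$, which makes the true growth small. On the other hand, the graph will be so large that quadratic forms cannot detect this constraint.

**Lemma 5.3.** *For every $\theta>\frac2{n+2}$ there are rational unit vectors $u_1,\dots,u_k$, spanning $\mathbb R^n$, with the following property. If $Z$ is symmetric and $m_j=u_j\cdot Zu_j\ge0$ for all $j$, then*

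$$\sum_jm_jH_{u_j}\preceq\theta\Big(\sum_jm_j\Big)I.$$

*Proof.* Rational points are dense in the sphere. So there is a sequence of finite families of them whose empirical measures converge weakly to the uniform probability measure $\sigma$. These families eventually span $\mathbb R^n$.

Suppose that the property fails for infinitely many of them. Normalize the offending matrices to have norm $1$, and pass to a limit $Z\neq0$. Every point of the sphere is a limit of points of the families, so $Z\succeq0$ and $\operatorname{tr}Z>0$. Moreover, the largest eigenvalue of $\int(u\cdot Zu)H_u\,d\sigma$ is at least $\theta\operatorname{tr}Z/n$.

However, $\int(u\cdot Zu)\,uu^T\,d\sigma=\frac{(\operatorname{tr}Z)I+2Z}{n(n+2)}$, and therefore

$$\int(u\cdot Zu)H_u\,d\sigma=\frac{2\big(nZ-(\operatorname{tr}Z)I\big)}{n(n+2)(n-1)}\preceq\frac2{n+2}\,\frac{\operatorname{tr}Z}n\,I.$$

This is a contradiction. ∎

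Fix $\theta$ and $u_1,\dots,u_k$ as in the lemma, and define

$$L=\{(u_j\cdot Zu_j)_{j=1}^k:Z=Z^T\}\subset\mathbb R^k.$$

This subspace is rational and contains $(1,\dots,1)$. So it is spanned by finitely many integer vectors with non-negative entries. Let $M$ bound the sum of the entries of each of these vectors.

Let $b_1,\dots,b_k$ be the standard basis of $\mathbb Z^k$, and let $[z]$ denote the class of $z$ in $\mathbb Z^k/(L\cap\mathbb Z^k)$. An *edge of type $j$* goes from a class $[z]$ to $[z+b_j]$. Any path that uses each type exactly once is closed.

Put $Q_N=\{0,\dots,N-1\}^k$. For every $z\in Q_{2N}$ and every $j$, take the closed path that starts at $[z]$ and has types $j,j+1,\dots,j+k-1$ modulo $k$. Let $G_{N,\varepsilon}$ be the union of these paths, where each edge of type $j$ carries $e^{\varepsilon H_{u_j}}$. Every vertex can be reached from $[0]$, and every edge lies on a closed path of length $k$. So the graph is strongly connected.

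**Proposition 5.4.** *For every $N$,*
$$\limsup_{\varepsilon\to0^+}\frac{\ell(G_{N,\varepsilon})}{\varepsilon}\le\theta.$$
*For every $\kappa\in(0,1)$ there is $N$ such that $q(G_{N,\varepsilon})\ge\kappa\varepsilon$ for all sufficiently small $\varepsilon>0$.*

*Proof.* If a closed path has $m_j$ edges of type $j$, then $(m_j)\in L$. By Lemma 5.3, the sum of the matrices $H_{u_j}$ along it is at most $\theta$ times its length, in the sense of quadratic forms.

Let $\nu$ be the number of vertices. Any path of length $T$ decomposes into closed paths and fewer than $\nu$ further edges. So the sum $H$ of the matrices $H_{u_j}$ along it satisfies $H\preceq(\theta T+\nu)I$. The corresponding product is $I+\varepsilon H+O_T(\varepsilon^2)$. By submultiplicativity,

$$\ell(G_{N,\varepsilon})\le\varepsilon\Big(\theta+\frac\nu T\Big)+O_T(\varepsilon^2).$$

Letting $\varepsilon\to0$ and then $T\to\infty$ proves the first assertion.

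For the second one we use averaging over translations, an idea that goes back to Lindenstrauss's linearization of Lipschitz projections [9]. Let $N\ge M$. Suppose that, for arbitrarily small $\varepsilon\le1$, there are matrices $P_v\succ0$ with

$$g_e^TP_wg_e\preceq e^{2\kappa\varepsilon}P_v\qquad\text{for every edge }e:v\to w.\tag{5.5}$$

Normalize them so that $\max_v\|P_v\|=1$.

*Step 1: the increments are small.* We have $\|g_e^TP_wg_e-P_w\|\le e^{2\varepsilon}-1$, so (5.5) gives

$$P_w-P_v\preceq2(e^{2\varepsilon}-1)I\preceq13\varepsilon I.$$

Since each edge lies on a closed path of length $k$, it follows that $\|P_w-P_v\|\le13k\varepsilon$ along every edge. In particular, for fixed $N$ and small $\varepsilon$, every $P_v$ has trace at least $1/2$.

*Step 2: the mean increments almost satisfy the relations in $L$.* Define

$$\Phi(y)=N^{-k}\sum_{z\in Q_N}P_{[z+y]},\qquad D_j=\Phi(b_j)-\Phi(0).$$

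Suppose that $y$ has non-negative integer entries with sum at most $M$. Then $y+Q_N\subset Q_{2N}$, and the symmetric difference of $y+Q_N$ and $Q_N$ has at most $2MN^{k-1}$ points. By Step 1,

$$\|\Phi(y+b_j)-\Phi(y)-D_j\|\le\frac{26kM\varepsilon}N.$$

Let $m$ be one of the chosen vectors spanning $L$. Then $\Phi(m)=\Phi(0)$. Summing along a monotone lattice path from $0$ to $m$, we get

$$\Big\|\sum_jm_jD_j\Big\|\le\frac{26kM^2\varepsilon}N.$$

For all coordinate indices $\alpha,\beta$, the vector $(u_{j,\alpha}u_{j,\beta})_j$ belongs to $L$. Hence there is a constant $C$, independent of $N$ and $\varepsilon$, such that

$$\Big|\sum_ju_j\cdot D_ju_j\Big|=\Big|\sum_{\alpha,\beta}\Big(\sum_ju_{j,\alpha}u_{j,\beta}D_j\Big)_{\alpha\beta}\Big|\le\frac{C\varepsilon}N.\tag{5.6}$$

*Step 3: the contradiction.* On an edge of type $j$, evaluate (5.5) at $u_j$, which is an eigenvector of $g_e$ with eigenvalue $e^\varepsilon$. Averaging over $Q_N$ gives

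$$u_j\cdot D_ju_j\le-\big(1-e^{-2(1-\kappa)\varepsilon}\big)\,u_j\cdot\Phi(0)u_j.$$

Let $s>0$ be the least eigenvalue of $\sum_ju_ju_j^T$. For small $\varepsilon$, Step 1 gives

$$\sum_ju_j\cdot\Phi(0)u_j\ge s\operatorname{tr}\Phi(0)\ge\frac s2.$$

Comparing with (5.6) and letting $\varepsilon\to0$, we obtain $(1-\kappa)s\le C/N$. This is false for $N$ large. ∎

Thus a constant that is valid in Theorem 1.4 for all graphs is at least $\kappa/\theta$. Letting $\kappa\to1$ and $\theta\to\frac2{n+2}$ completes the proof of that theorem.

## 6 Discussion of consequences

We first return to modes of arbitrary trace. The system has a strict common quadratic Lyapunov function exactly when $q(S)<0$. Exponential stability does not imply this, but a decay rate comparable to the contraction rate of volumes does.

**Corollary 6.1.** *Let $S\subset\mathfrak{gl}_n(\mathbb R)$ be compact and non-empty, and suppose that $\tau=\min_{A\in S}\operatorname{tr}A<0$. If*

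$$\ell(S)<\frac\tau{n+2},$$

*then $q(S)<0$. For $n=2$ it is enough that $\ell(S)<\big(\frac12-\frac1\pi\big)\tau$, and the coefficient $\frac12-\frac1\pi$ cannot be decreased.*

*Proof.* The first assertion follows from Theorem 4.2.

Let $n=2$, let $\lambda>\ell(S)$, and fix a $\lambda$-adapted norm. For $A\in S$ we have $2\lambda-\operatorname{tr}A>0$. The matrices

$$\hat A=I+\frac{2(A-\lambda I)}{2\lambda-\operatorname{tr}A}$$

form a compact traceless set, to which the norm is $1$-adapted. By Theorem 3.4, for every $\varepsilon>0$ there is $P$ with $\mu_P(\hat A)\le\frac\pi2+\varepsilon$ for all $A\in S$. Since

$$\mu_P(A)=\lambda+\tfrac12(2\lambda-\operatorname{tr}A)\big(\mu_P(\hat A)-1\big),$$

we obtain in the limit

$$q(S)\le\ell(S)+\frac{\pi-2}4\big(2\ell(S)-\tau\big).$$

The right-hand side is negative exactly under the stated condition.

For sharpness, take the planar pair of Proposition 5.1 and put $S=\{A-I,B-I\}$. Then $\tau=-2$ and $q(S)\ge0$, while $\ell(S)\le\big(\frac12-\frac1\pi\big)\tau+\varepsilon$. ∎

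Our second application is geometric. Let $\mathcal X$ be a symmetric space of non-compact type with base point $o$, and let $\Sigma$ be a non-empty finite set of isometries. Put

$$L(\Sigma)=\inf_{x\in\mathcal X}\max_{s\in\Sigma}d(x,sx),\qquad\ell_{\mathcal X}(\Sigma)=\lim_{T\to\infty}\frac1T\max_{g\in\Sigma^T}d(o,go).$$

Breuillard and Fujiwara [6, Proposition 1.8] prove that

$$c\min\{L(\Sigma),L(\Sigma)^2\}\le\ell_{\mathcal X}(\Sigma)\le L(\Sigma),$$

with $c=c(\mathcal X)>0$. The square can be removed.

**Corollary 6.2.** *There is $c(\mathcal X)>0$ such that $\ell_{\mathcal X}(\Sigma)\ge c(\mathcal X)L(\Sigma)$ for every such $\Sigma$.*

*Proof.* Let $\mathfrak g$ be the Lie algebra of the isometry group, and let $n=\dim\mathfrak g$. The adjoint representation preserves the Killing form, so its matrices have determinant $\pm1$.

Associate with each point of $\mathcal X$ the positive form on $\mathfrak g$ defined by its Cartan involution. This embeds $\mathcal X$ equivariantly, as a closed totally geodesic submanifold, in the symmetric space $\mathcal P$ of positive forms on $\mathfrak g$ with a fixed determinant. The induced metric agrees with that of $\mathcal X$ up to a constant on each irreducible factor [8, §2.6]. Below, the constants $C_i$ depend only on $\mathcal X$.

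Let $G$ be the graph with one vertex and with loops carrying $\operatorname{Ad}s$, $s\in\Sigma$. Then $\ell(G)\le C_1\ell_{\mathcal X}(\Sigma)$. By Theorem 1.4, for every $\varepsilon>0$ there is $P\in\mathcal P$ such that, in the norm defined by $P$,

$$\ln\|\operatorname{Ad}s\|\le\Big(1+\frac n2\Big)\ell(G)+\varepsilon\qquad\text{for all }s\in\Sigma.$$

The logarithms of the singular values of $\operatorname{Ad}s$ have sum zero. So their absolute values are at most $n-1$ times the right-hand side, and each $s$ moves $P$ by at most $C_2(\ell(G)+\varepsilon)$.

Since $\mathcal P$ has non-positive curvature, the nearest-point projection onto $\mathcal X$ is equivariant and does not increase distances. Projecting $P$, we get $L(\Sigma)\le C_3(\ell_{\mathcal X}(\Sigma)+\varepsilon)$. ∎

The best constants for unconstrained switching remain open for $n\ge3$. In particular, we do not know whether the lower bound $1+\frac{\pi-2}4n$, which is exact for $n=2$, is exact in any higher dimension.

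## A Converse Lyapunov Theorem

We used the following form of the classical converse Lyapunov theorem; see [7, 12].

**Theorem A.1.** *Let $S\subset\mathfrak{gl}_n(\mathbb R)$ be compact and non-empty. If $S$ has a $\lambda$-adapted norm, then $\ell(S)\le\lambda$. Conversely, such a norm exists for every $\lambda>\ell(S)$.*

*Proof.* If $N$ is $\lambda$-adapted, then by (2.2) every trajectory satisfies $\frac d{dt}N(y)\le\lambda N(y)$ almost everywhere. Hence $\ell(S)\le\lambda$.

For the converse, consider the bounded set of all fundamental matrices $X(1)$. By the Berger–Wang theorem [4], its joint spectral radius is the supremum of the $T$-th roots of the spectral radii of its products of length $T$, over all $T\geq1$. Each product corresponds to a periodic control, so this supremum is at most $e^{\ell(S)}$. Thus, for $\lambda>\ell(S)$,

$$N(x)=\sup_{t\ge0,\ A(\cdot)}e^{-\lambda t}|X(t)x|$$

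is finite, and it is a $\lambda$-adapted norm. ∎
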